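\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Expect}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[The Limits of Boosting by Elimination]{Iterative Weak Learnability and the Limits of Boosting by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct examples that limit how far the multi-class boosting theorem of Cho and Libgober (2021) can be improved. The examples have $k\ge3$ labels, and single threshold classifiers beat a random guess on every subset of labels by an inverse polynomial edge. Comparing all pairs of labels classifies them perfectly with polynomially many weak hypotheses. Yet any algorithm that eliminates and renumbers labels, using polynomially many linear tests, needs a training period proportional to the number of observations to bring its error below $1/(2k^2)$. More generally, we determine what a final hypothesis can achieve with $M$ weighted votes when the training period does not grow with the number of observations. The best guaranteed accuracy is of order $\sqrt M/k$, and arbitrarily small error requires $M\ge\binom k2$. If $u\le k/2$ of the $\binom k2$ votes are missing, the best guaranteed error is exactly $u/(k(k-1))$.
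\end{abstract}

\maketitle

\section{Introduction}

With two labels, the training period that AdaBoost needs is controlled by the target error and by the edge of the weak hypotheses over a random guess (Schapire and Freund (2012)). The number of observations plays no role. With $k>2$ labels, an edge over the $1/k$ guess, as assumed for SAMME by Zhu, Zou, Rosset, and Hastie (2009), does not even ensure convergence (Mukherjee and Schapire (2013)).

Cho and Libgober (2021) ask for an edge on every subset of labels, and call this condition \emph{iterative weak learnability}. Their algorithm runs a version of SAMME for an epoch and removes labels with a negative score at each observation. It then renumbers the survivors, so that all observations again share one set of labels. After at most $k-1$ epochs one label is left, and the error decays exponentially in the length of an epoch. The rate of decay is unspecified. It comes from the edges of the renumbered problems, which the algorithm itself creates. One would like a rate that depends only on $k$ and on the edge for the correct labels, as in the binary case. One would also like fewer epochs.

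This paper shows that no such rate exists, and measures the further cost of using fewer epochs. We work with single threshold classifiers, the class that Cho and Libgober propose. We hold the number of labels, the dimension and the edge fixed, and let the number of observations grow. To bring the error below $1/(2k^2)$, elimination then needs a number of weak hypotheses proportional to the number of observations. Up to a constant factor, this is the cost of memorizing arbitrary labels. The bound holds however the weak hypotheses and their weights are chosen. It also survives a change in the rule for selecting the labels to eliminate or for renumbering the rest.

The main obstruction is not special to elimination. Most multi-class boosting algorithms compute $M$ weighted votes, which we call scores, and read off a label from linear comparisons among them. A plurality vote uses $k-1$ scores. An output code uses one for each column (Allwein, Schapire, and Singer (2000)). The all pairs method (Hastie and Tibshirani (1998)) uses $\binom k2$. We show that the best accuracy that $M$ scores can guarantee under iterative weak learnability is of order $\sqrt M/k$, and that not one of the $\binom k2$ scores can be spared if the error is to vanish. A full run of elimination uses $(k-1)+\cdots+1=\binom k2$ scores, so it cannot skip an epoch. Having no score to spare, it also fails in the last epoch, where one vote has to choose between the two survivors at every observation.

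The closest earlier comparison is that of Daniely, Sabato, and Shalev-Shwartz (2012). They study five specific multi-class methods with linear scores, and find the all pairs class more expressive than the linear plurality class. We bound all ways of combining $M$ scores at once, and our scores are weighted votes of arbitrary half spaces, which can represent any function on a finite set. Brukhim, Hazan, Moran, Mukherjee, and Schapire (2021) show, under a different weak learning assumption, that a class of boosting algorithms must pay a cost polynomial in $k$. Alon, Gonen, Hazan, and Moran (2021) prove a polynomial gap between weighted majorities and general aggregation rules for two labels. The gap we find is not bounded by any function of $k$, the dimension and the edge. Brukhim, Daniely, Mansour, and Moran (2023) make elimination efficient by giving the weak learner the list of surviving labels and requiring an edge for every assignment of lists. Our result shows that an edge for fixed subsets of labels, combined with renumbering, is no substitute for their assumption.

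Two ingredients of the proof have older roots. Lemma \ref{lm: interval} combines the Littlewood--Offord bound of Erd\H os (1945) with the symmetrization familiar from the Kolmogorov--Rogozin inequality, and is close in spirit to the noise stability theorem of Peres (2004). Our use of many scales is related to the local obstructions known for threshold networks with one hidden layer (Kenyon and Paugam-Moisy (1998)).

Section \ref{Preliminaries} defines the final hypotheses we consider and records what all pairs can achieve. Section \ref{Construction} builds the example and states the lower bounds. Section \ref{Generalization} turns to learning from a sample, and Section \ref{Conclusion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Preliminaries}
\label{Preliminaries}

\subsection{Basics}

Let $A=\{1,\ldots,k\}$ be the set of labels, with $k\ge3$, and let
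\[
M_*=\binom k2 .
\]
A \emph{problem} is a finite set of observations $\cP\subset\R^n$ together with a correct labeling $y:\cP\to A$. The \emph{accuracy} of a classifier is the fraction of $\cP$ on which it agrees with $y$, and its \emph{error} is the remaining fraction. A \emph{single threshold classifier} assigns one label on a closed half space and one label, possibly the same, on the complement. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Iterative Weak Learnability}

\begin{definition}\label{def: IWL}
A problem is iteratively weakly learnable with edge $\rho>0$ if, for every $B\subset A$ with $|B|\ge2$ and every distribution $d$ on $\{p: y(p)\in B\}$, some single threshold classifier $h$ with values in $B$ satisfies
\begin{equation}\label{eq: IWL}
\sum_p \bigl(\I[h(p)=y(p)]-\I[h(p)\ne y(p)]\bigr)d(p)\ge\frac{2-|B|}{|B|}+\rho .
\end{equation}
\end{definition}

This is the inequality of Cho and Libgober (2021), imposed on the correct labeling, as when they test the condition on their Example 2.7. Their convergence proof also applies it to the renumbered labelings, and their definition can be read as requiring it of every labeling. Under that reading, the edge necessarily tends to zero as $|\cP|$ grows in a fixed dimension (Alon, Gonen, Hazan, and Moran (2021)). Definition \ref{def: IWL} is the version under which a rate free of $|\cP|$ is conceivable.

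It is enough to check pairs.

\begin{lemma}\label{lm: pairs}
If \eqref{eq: IWL} holds with $\gamma$ in place of $\rho$ whenever $|B|=2$, then the problem is iteratively weakly learnable with edge $2\gamma/k$.
\end{lemma}

\begin{proof}
Fix $B$ and $d$, and let $d_a$ be the mass of label $a$. For each pair $\{a,b\}\subset B$, some classifier with values in the pair is correct on mass at least $(1+\gamma)(d_a+d_b)/2$. The average of this quantity over pairs is $(1+\gamma)/|B|$. The left side of \eqref{eq: IWL} is twice the correctly classified mass minus one.
\end{proof}

\subsection{Scores and Tests}

\begin{definition}
A vector of $M$ scores built from half spaces ${\sf H}_1,\ldots,{\sf H}_T$ is a map
\[
F(p)=\phi_0+\sum_{t=1}^T\phi_t\,\I[p\in{\sf H}_t],\qquad \phi_0,\ldots,\phi_T\in\R^M .
\]
A test is an affine function on $\R^M$. Given tests $\ell_1,\ldots,\ell_L$, let
\[
\chi(u)=\bigl(\I[\ell_1(u)<0],\ldots,\I[\ell_L(u)<0]\bigr).
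\]
An $(M,L,T)$ ensemble is a classifier $p\mapsto g(\chi(F(p)))$, where $g:\{0,1\}^L\to A$ is arbitrary.
\end{definition}

If $h_1,\ldots,h_T$ are single threshold classifiers, every linear combination of the indicators $\I[h_t(p)=a]$ is a score built from $T$ half spaces. A lower bound on $T$ is therefore a lower bound on the training period. The half spaces, the weights, the tests and $g$ may all be chosen with full knowledge of the problem.

A weighted plurality vote, with ties resolved in favor of the smallest label, has $M=k-1$ and $L=M_*$. Output codes with Hamming decoding and trees of binary votes have $L=M$. Some limit on $L$ is needed for $M$ to matter, since one score with weights $2^t$ encodes the values of all $T$ indicators.

\subsection{Elimination}

\begin{definition}\label{def: elimination}
An elimination ensemble has $I$ epochs, of sizes $k=k_1>\cdots>k_I\ge2$. In epoch $i$, the $k_i$ labels that survive at an observation occupy slots $1,\ldots,k_i$. Each slot has a score, and these $k_i$ scores sum to zero. The labels that survive epoch $i$, and their new slots, may be any function of the outcomes of tests on the scores of epochs $1,\ldots,i$, with one restriction. In an epoch with two slots, the first slot is eliminated if its score is negative, and the second otherwise. One label survives epoch $I$, and it is the prediction.
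\end{definition}

We let $L$ and $T$ count the tests and half spaces over all epochs. The algorithm $\tau^K_S$ of Cho and Libgober produces an elimination ensemble with $L\le k^2$, because its decisions depend only on which scores are negative.\footnote{If an epoch stops at a perfect weak hypothesis, give that hypothesis weight one and the others weight zero.} Since $k_i\le k-i+1$, an elimination ensemble with $I$ epochs is an $(M,L,T)$ ensemble with
\begin{equation}\label{eq: count}
M=\sum_{i=1}^I(k_i-1)\le M_*-\binom{k-I}{2}.
\end{equation}

Any problem can be memorized with $T=|\cP|-1$. Sort the observations along a generic direction and place a threshold between each two neighbors. Every function on $\cP$ is then a score, and a single epoch with scores $k\I[y(p)=a]-1$ is perfect.

\subsection{All Pairs}

The following consequence of the binary theory is the benchmark for our lower bounds.

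\begin{proposition}\label{pr: upper}
Suppose that a problem is iteratively weakly learnable with edge $\rho$. Let $1\le M\le M_*$, $0<\varepsilon<1$ and $T=M\lceil2\rho^{-2}\ln(k/\varepsilon)\rceil$.
\begin{enumerate}
\item Some $(M,M,T)$ ensemble has accuracy at least $\frac12\sqrt{M/M_*}-\varepsilon$.
\item If $M\ge M_*-k/2$, some $(M,M,T)$ ensemble has accuracy at least $\frac12+\frac{M}{2M_*}-\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each pair of labels, run AdaBoost for $T_0=T/M$ periods on the observations carrying one of the two. The resulting vote errs on at most a fraction $e^{-\rho^2T_0/2}\le\varepsilon/k$ of them (Schapire and Freund (2012), Theorem 3.1). Call $p$ regular if $y(p)$ wins all of its $k-1$ votes. All but a fraction $\varepsilon$ of the observations are regular.

For (1), let $t$ be the largest integer with $\binom t2\le M$. Keep the votes among the $t$ most frequent labels, and predict the label that wins all of its votes, if there is one. The accuracy is at least $t/k-\varepsilon$. Now use $t^2\ge\binom{t+1}2>M$ and $k^2\le4M_*$.

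For (2), discard the votes of a uniformly random matching of $u=M_*-M$ pairs, and choose a random favorite in each discarded pair. Predict a label that loses none of the retained votes. If there are two such labels, they form a discarded pair, and we predict the favorite. A regular $p$ is misclassified only if some label $b$ beats every label except $y(p)$, the pair $\{b,y(p)\}$ is discarded, and $b$ is its favorite. At most one $b$ has the first property, and the other two then hold with probability $u/(2M_*)$. Some choice of matching and favorites does at least as well as the average.
\end{proof}

\section{Construction of Example}
\label{Construction}

We start from a random tournament with real margins, in which the correct label beats every rival but beats its closest rivals only narrowly. We record each margin as the number of ones in a long random string of bits. Finally, we place many copies of the set of strings in $\R^n$, at different scales.

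\subsection{Preliminaries}

Fix $0<\theta<1/2$ and define, in this order,
\begin{gather*}
\beta=\Bigl\lceil1+\sqrt{M_*/\theta}\Bigr\rceil,\qquad
J=\bigl\lceil10k^2\beta/\theta^2\bigr\rceil,\qquad \delta=1/J,\qquad \Lambda=2\beta J,\\
N=\bigl\lceil(4M_*\Lambda/\theta)^2\bigr\rceil,\qquad
Q=\bigl\lceil M_*(N+2\Lambda)^2/\theta\bigr\rceil,\qquad n=M_*Q .
\end{gather*}
All of these are bounded by a fixed polynomial in $k/\theta$.

We index the coordinates of $x\in\R^{M_*}$ by pairs of labels. If $e=\{a,b\}$ and $a<b$, we write $x_{ab}=x_e$ and $x_{ba}=-x_e$, and interpret $x_{ab}$ as the margin by which $a$ beats $b$.

\subsection{The Tournament}

Let $S\subset A$ be a random nonempty set of \emph{finalists}, whose law we choose later. Let the winner $Y$ be uniform in $S$, and let $G$ be an independent standard Gaussian vector in $\R^{M_*}$. Define $X\in\R^{M_*}$ by
\begin{equation}\label{eq: X}
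\begin{aligned}
X_{Yb}&=\delta &&\text{if } b\in S\setminus\{Y\},\\
X_{ab}&=\beta+G_{ab} &&\text{if } a\in S,\ b\notin S,\\
X_e&=G_e &&\text{for every other pair } e .
\end{aligned}
\end{equation}
Let $\cG$ be the event that $|G_e|\le\beta-1$ for all $e$. Chebyshev's inequality gives $\Prob(\cG)\ge1-\theta$. On $\cG$ we have $\|G\|\le k\beta$ and $\|X\|\le2k\beta$.

\subsection{Within a Copy}

On $\cG$, let $U_e$ be an integer nearest to $JX_e$. Outside $\cG$, set $U_{Yb}=1$ for $b\ne Y$, and set the other coordinates to zero. In both cases,
\begin{equation}\label{eq: U}
|U_e|\le\Lambda\quad\forall e,\qquad U_{Yb}\ge1\quad\forall b\ne Y .
\end{equation}
Given $(S,Y,G)$, draw independently for each pair $e$ a uniformly random string $Z_e\in\{0,1\}^Q$ with exactly $N+\Lambda+U_e$ ones. Let $Z\in\{0,1\}^n$ be the concatenation of these strings. Then $Z$ determines $U$, and $U$ determines $Y$ by \eqref{eq: U}. Write $Y=Y(Z)$.

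\subsection{Across Copies}

Choose a distribution with rational probabilities $m_z/m_0$ that has the same support as $Z$ and is within $\theta$ of the law of $Z$ in total variation. For each $z$ in the support, choose $m_z$ distinct numbers $\lambda\in[1,2)$. Let $q=17n^2$, and let $R\ge1$ be any integer. For every $j\in\{1,\ldots,R\}$ and every such $(z,\lambda)$, put into $\cP$ the observation $p$ with
\begin{equation}\label{eq: p}
p_i=\lambda\,(2z_i-1)\,q^{ij}\quad(i=1,\ldots,n),\qquad y(p)=Y(z).
\end{equation}
These observations are distinct, since the signs determine $z$ and $|p_1|$ determines $j$ and $\lambda$. Thus $|\cP|=Rm_0$. We refer to the observations with a given $j$ as \emph{copy} $j$.

\begin{lemma}\label{lm: easy}
For every law of $S$ and every $R$, the problem is iteratively weakly learnable with edge $\rho=2/(kQ)$. An $(M_*,M_*,n)$ ensemble classifies it perfectly.
\end{lemma}

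\begin{proof}
Fix $e=\{a,b\}$ with $a<b$, and code $a$ as $+1$ and $b$ as $-1$. We have
\[
2U_e=\sum_{i=1}^Q(2z_{e,i}-1)+(Q-2N-2\Lambda).
\]
Each $2z_{e,i}-1$ is the sign of a coordinate of $p$. The right side is therefore a nonnegative combination of single threshold classifiers, one of them constant, with total weight at most $2Q$. By \eqref{eq: U}, it is at least $2$ on label $a$ and at most $-2$ on label $b$. Under any distribution on these observations, one of the classifiers has correlation at least $1/Q$ with the label. Lemma \ref{lm: pairs} gives the first claim. For the second, use the scores $U_e$ and predict the label that wins all of its comparisons.
\end{proof}

Neither $n$ nor $\rho$ depends on $R$. The next two theorems show that the problem nonetheless becomes hard as $R$ grows.

\begin{theorem}\label{th: scores}
Let $1\le M<M_*$, $L\ge1$ and $0<\varepsilon<1$. There exist $n$ and $\rho$, with $n$ and $1/\rho$ bounded by a fixed polynomial in $kL/\varepsilon$, and $c=c(k,M,L,\varepsilon)>0$, with the following property. There are problems in $\R^n$ with $|\cP|$ arbitrarily large, iteratively weakly learnable with edge $\rho$, on which every $(M,L,T)$ ensemble with $T\le c|\cP|$ has accuracy at most
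\[
\min\left\{4\sqrt{\frac M{M_*}},\ \ \frac12+\frac{M}{2M_*}\right\}+\varepsilon .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{App scores}.
\end{proof}

By Proposition \ref{pr: upper}, when $L\ge M$ the first bound is tight up to a factor of $8$ for every $M$, and the second is exact for $M\ge M_*-k/2$. In particular, a plurality vote can be held to accuracy $4\sqrt{2/k}+\varepsilon$. By \eqref{eq: count}, elimination with $I\le k-2$ epochs can be held to accuracy $4\sqrt{2I/k}+\varepsilon$, so even a constant accuracy requires a number of epochs proportional to $k$.

Theorem \ref{th: scores} leaves open a full run of $k-1$ epochs, which has exactly $M_*$ scores. This fails as well.

\begin{theorem}\label{th: elimination}
Let $L\ge1$. There exist $n$ and $\rho$, with $n$ and $1/\rho$ bounded by a fixed polynomial in $kL$, and $c=c(k,L)>0$, with the following property. There are problems in $\R^n$ with $|\cP|$ arbitrarily large, iteratively weakly learnable with edge $\rho$, on which every elimination ensemble with $L$ tests and $T\le c|\cP|$ half spaces has error at least $1/(2k^2)$.
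\end{theorem}

\begin{proof}
See Appendix \ref{App elimination}.
\end{proof}

Theorem 3.1 of Cho and Libgober (2021) bounds the error of $\tau^K_S$ by $e^{-\underline\rho K}$ once the length $K$ of an epoch reaches some $\overline K$. Theorem \ref{th: elimination} does not contradict this. With $L=k^2$, it shows that $\max(\overline K,1/\underline\rho)$ must grow at least linearly in $|\cP|$ while $k$, $n$ and $\rho$ stay fixed, already for three labels.

\section{Generalization Error}
\label{Generalization}

Now regard the uniform distribution on $\cP$ as the population, and suppose that the algorithm sees $m\ge2$ independent labeled draws from it.

\begin{corollary}
\begin{enumerate}
\item Fix $k$ and $L$, and take $n$ and $\rho$ from Theorem \ref{th: elimination}. Suppose that an algorithm returns an elimination ensemble with $L$ tests and at most $T(m)$ half spaces, for some function $T$. For every $m$, there is a problem in $\R^n$, iteratively weakly learnable with edge $\rho$, on which its population error is at least $1/(2k^2)$ for every sample.
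\item On every problem in $\R^n$ that is iteratively weakly learnable with edge $\rho$, all pairs AdaBoost with $T_0=\lceil2\rho^{-2}\ln(2m)\rceil$ periods per pair has, with probability at least $1-\eta$, population error
\[
O\left(\frac{k^2\,\bigl(nT_0\log m+\log(k/\eta)\bigr)}{m}\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $|\cP|\ge T(m)/c$ in Theorem \ref{th: elimination}.

Part (2) is the standard binary analysis. Each vote is correct on all sample points that carry one of its two labels. Weighted votes of $T_0$ half spaces induce at most $\Delta=(2m)^{O(nT_0)}$ dichotomies on $2m$ points. With probability $1-\eta'$, every error set in such a family that misses the sample has measure $O((\log\Delta+\log(2/\eta'))/m)$ (Schapire and Freund (2012), Chapters 2 and 4). Apply this with $\eta'=\eta/M_*$ to the set on which $y(p)\in\{a,b\}$ and the vote on $\{a,b\}$ is wrong, and sum over pairs.
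\end{proof}

Iterative weak learnability therefore suffices for learning at a rate that is uniform over problems, but elimination cannot deliver such a rate. Any uniform bound that makes the gap between its population error and its training error vanish must leave the training error bounded away from zero on some problems.

\section{Conclusion}
\label{Conclusion}

An edge on every subset of labels can be boosted at a cost independent of the number of observations. Doing so takes a separate score for each pair of labels, and the scores cannot be spent one epoch at a time on renumbered labels.

The example uses coordinates of very different magnitudes, in order to control oblique half spaces with unrestricted weights. For decision stumps, which threshold a single coordinate, the copies are unnecessary. Every score is then affine in $Z$, so Lemma \ref{lm: within} applies directly, and both lower bounds hold under the law of $Z$ with no limit on $T$.

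Our edge is inverse polynomial and our dimension is polynomial, with exponents that we have not optimized. We do not know whether the same bounds hold in a dimension independent of $k$. The exact optimal accuracy for $M<M_*-k/2$ also remains open.

\appendix

\section{Proof of Theorem \ref{th: scores}}
\label{App scores}

We first prove the bound for scores that are affine in $X$. We then show that the tests cannot tell scores built from few half spaces from scores of this kind.

\subsection{Affine Scores}

\begin{lemma}\label{lm: affine}
Let $S$ be uniform among the subsets of size $r\ge2$. For every affine $W:\R^{M_*}\to\R^M$ and every measurable $g:\R^M\to A$,
\[
\Prob\bigl(g(W(X))=Y\bigr)\le\frac{\sqrt2}{r}+\frac{2(r-1)M}{M_*}+\theta .
\]
If $r=2$ and $M<M_*$, the probability is also at most $\frac12+\frac M{2M_*}+\theta$.
\end{lemma}

\begin{proof}
The value $W(X)$ is determined by the projection of $X$ on the row space of the linear part of $W$. We may thus assume that $W$ is a matrix with at most $M$ orthonormal rows. Its columns $w_e$ satisfy
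\[
\sum_ew_ew_e^\top=\mathrm{Id},\qquad\sum_e\|w_e\|^2\le M .
\]
Condition on $S$ and on $Y=a$. Define
\[
\Pi=\sum_{b\in S\setminus\{a\}}w_{\{a,b\}}w_{\{a,b\}}^\top,\qquad \tau=\operatorname{tr}\Pi .
\]
By \eqref{eq: X}, $WX$ is Gaussian with covariance $\mathrm{Id}-\Pi$ and mean $\mu_S+u$, where $\mu_S$ depends only on $S$ and $\|u\|\le\delta\sqrt{r-1}$.

Suppose that $\tau<1$, so that the eigenvalues of $\mathrm{Id}-\Pi$ lie in $[1-\tau,1]$. By Pinsker's inequality, the conditional law of $WX$ is within
\begin{equation}\label{eq: shift}
\frac{\delta\sqrt{r-1}}{2\sqrt{1-\tau}}
\end{equation}
of $\mathcal N(\mu_S,\mathrm{Id}-\Pi)$ in total variation. Moreover, $(\mathrm{Id}-\Pi)^{-1}\succeq\mathrm{Id}$ and $\det(\mathrm{Id}-\Pi)\ge1-\tau$. Hence the density of $\mathcal N(\mu_S,\mathrm{Id}-\Pi)$ is everywhere at most $(1-\tau)^{-1/2}$ times that of $\nu_S=\mathcal N(\mu_S,\mathrm{Id})$.

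If $\tau\le1/2$, then \eqref{eq: shift} is at most $k\delta\le\theta$, and so
\[
\Prob\bigl(g(WX)=a\mid S,\,Y=a\bigr)\le\sqrt2\,\nu_S(g^{-1}(a))+\theta .
\]
The measure $\nu_S$ does not depend on $a$, and the sets $g^{-1}(a)$ are disjoint. Averaging over $a\in S$, the event $\tau\le1/2$ contributes at most $\sqrt2/r+\theta$ to the accuracy. The pair formed by $Y$ and a random other finalist is uniformly distributed, so $\Expect\tau\le(r-1)M/M_*$. Markov's inequality bounds $\Prob(\tau>1/2)$ by twice this number, which proves the first claim.

Let $r=2$. Then $\Pi=w_Sw_S^\top$ is the same for both finalists. At most $M$ pairs have $\|w_e\|^2>1-1/M_*$, because $M+1\le M_*$ such pairs would give a sum larger than $M$. For any other pair $S$, \eqref{eq: shift} is at most $\delta\sqrt{M_*}/2\le\theta$. The laws of $WX$ under the two possible winners are then within $\theta$ of a common law, so the accuracy given $S$ is at most $\frac12+\theta$. Averaging over $S$ proves the second claim.
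\end{proof}

\subsection{Within a Copy}

In this subsection and the next, the law of $S$ and the number $M$ of scores are arbitrary, and the tests $\ell_1,\ldots,\ell_L$ are fixed.

An affine function of the bits may weight them very unequally, so it need not be close to an affine function of the counts. The next lemma lets us compare the signs of the two without any assumption on the weights.

\begin{lemma}\label{lm: interval}
Let $\eta_1,\ldots,\eta_N$ be i.i.d.\ real random variables. Let $\mathcal I$ be a random half-open interval, independent of them, whose length has the law of $|\eta_1-\eta_2|$. Then
\[
\Prob(\eta_1+\cdots+\eta_N\in\mathcal I)\le2/\sqrt N .
\]
\end{lemma}

\begin{proof}
Generate $\eta_j$ by drawing two independent copies and choosing one with a fair coin. Let $D_j$ be the distance between the two copies, $D$ the length of $\mathcal I$, and $V$ the number of $j$ with $D_j\ge D$. Condition on everything except the $V$ coins with these indices. If $D=0$, the interval is empty. Otherwise, describe an outcome of the coins by the set of indices at which the larger copy is chosen. Enlarging this set raises the sum by at least $D$, so the outcomes with sum in $\mathcal I$ form an antichain. By Sperner's theorem, their probability is at most
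\[
2^{-V}\binom V{\lfloor V/2\rfloor}\le\frac1{\sqrt{V+1}} .
\]
The variables $D,D_1,\ldots,D_N$ are i.i.d. If ties were broken at random, $V$ would be uniform on $\{0,\ldots,N\}$, and counting ties only increases $V$. Hence
\[
\Expect\frac1{\sqrt{V+1}}\le\frac1{N+1}\sum_{i=1}^{N+1}\frac1{\sqrt i}\le\frac2{\sqrt N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm: within}
For every affine $F:\R^n\to\R^M$, there is a random affine map $W:\R^{M_*}\to\R^M$, independent of $(S,Y,G)$, such that the laws of $(Y,\chi(F(Z)))$ and $(Y,\chi(W(X)))$ are within $(2+2L)\theta$ in total variation.
\end{lemma}

\begin{proof}
Write $F(z)=\phi_0+\sum_{e,i}z_{e,i}\phi_{e,i}$. For each pair $e$, draw indices
\[
i(e,0),\ i(e,1),\ \ldots,\ i(e,N+2\Lambda)
\]
uniformly from $\{1,\ldots,Q\}$, independently of each other and of $(S,Y,G)$. Let $\xi_{e,j}=\phi_{e,i(e,j)}$, and define
\[
W(x)=\phi_0+\sum_e\Bigl[\sum_{j=1}^N\xi_{e,j}+(\Lambda+Jx_e)\,\xi_{e,0}\Bigr].
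\]
We pass from $F(Z)$ to $W(X)$ in three steps.

First, if $i(e,1),\ldots,i(e,N+2\Lambda)$ are distinct, let $Z_e$ have its ones at the first $N+\Lambda+U_e$ of them. Otherwise, draw $Z_e$ afresh. This gives $Z$ the correct conditional law. Except with probability $M_*(N+2\Lambda)^2/Q\le\theta$, no fresh draw is needed, and $F(Z)$ equals
\[
F'=\phi_0+\sum_e\sum_{j=1}^{N+\Lambda+U_e}\xi_{e,j}.
\]

Second, condition on $(S,Y,G)$ and replace the summands $\xi_{e,j}$ of $F'$ with $j>N$ by $\xi_{e,0}$, one at a time. At most $2\Lambda M_*$ replacements turn $F'$ into $W(U/J)$. Fix one replacement, say of $\xi_{e,j}$, and one test, with linear part $\bar\ell$. The outcome of the test changes only if $\sum_{s=1}^N\bar\ell(\xi_{e,s})$ lies in a half-open interval of length $|\bar\ell(\xi_{e,j})-\bar\ell(\xi_{e,0})|$. This interval is determined by the draws other than $i(e,1),\ldots,i(e,N)$. By Lemma \ref{lm: interval} and a union bound,
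\[
\Prob\bigl(\chi(F')\ne\chi(W(U/J))\bigr)\le L\cdot2\Lambda M_*\cdot\frac2{\sqrt N}\le L\theta .
\]

Third, condition on $W$, $S$ and $Y$, and fix a test $\ell$. Let $w$ be the vector of coefficients of $\ell\circ W$ on the coordinates of $X$ that are random in \eqref{eq: X}. On $\cG$, the vectors $U/J$ and $X$ agree on the other coordinates, because $J\delta=1$. Thus, on $\cG$,
\[
|\ell(W(X))-\ell(W(U/J))|\le\frac{\sqrt{M_*}\,\|w\|}{2J}.
\]
If $w=0$, the two values coincide. Otherwise $\ell(W(X))$ is Gaussian with standard deviation $\|w\|$, and it is this close to zero with probability at most $k/J\le\theta$. Therefore $\chi(W(U/J))=\chi(W(X))$, except with probability $\theta+L\theta$. Adding the three bounds completes the proof.
\end{proof}

\subsection{Across Copies}

Let $c=\theta/(n^2m_0)$, which does not depend on $R$.

\begin{lemma}\label{lm: across}
Let $F$ be a vector of $M$ scores built from $T\le c|\cP|$ half spaces, and let $p$ be uniform on $\cP$. There is a random affine map $W:\R^{M_*}\to\R^M$, independent of $(S,Y,G)$, such that the laws of $(y(p),\chi(F(p)))$ and $(Y,\chi(W(X)))$ are within $6L\theta$ in total variation.
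\end{lemma}

\begin{proof}
Consider a half space $\{p: w_0+\sum_{i=1}^nw_ip_i\ge0\}$, and put $t_i(j)=|w_i|q^{ij}$ for $0\le i\le n$. If $i>i'$ and both weights are nonzero, the ratio $t_i(j)/t_{i'}(j)$ grows by a factor of at least $q>16n^2$ when $j$ increases by one. It therefore lies in $[1/(4n),4n]$ for at most one $j$. Outside at most $\binom{n+1}2\le n^2$ copies, one of the numbers $t_i(j)$ is more than $4n$ times each of the others.

Since $1\le\lambda<2$ in \eqref{eq: p}, that term determines the sign of $w_0+\sum_iw_ip_i$ throughout copy $j$. On this copy, the indicator of the half space equals $0$, $1$, $z_i$ or $1-z_i$.

It follows that, outside at most $Tn^2\le\theta R$ copies, $F(p)=F_j(z)$ on copy $j$ for an affine map $F_j$. Set $F_j=0$ for the exceptional copies. For uniform $p$, the index $j$ is uniform and independent of $z$, and the law of $z$ is within $\theta$ of that of $Z$. So the law of $(y(p),\chi(F(p)))$ is within $2\theta$ of that of $(Y,\chi(F_j(Z)))$, with $j$ uniform and independent of $Z$. Apply Lemma \ref{lm: within} to each $F_j$ and mix over $j$. The total distance is at most $(4+2L)\theta\le6L\theta$.
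\end{proof}

To prove the theorem, take $\theta=\varepsilon/(7L)$ and let $S$ be uniform among the subsets of size $r$. Lemma \ref{lm: easy} gives the edge. By Lemma \ref{lm: across}, and Lemma \ref{lm: affine} applied conditionally on $W$, the choice $r=2$ bounds the accuracy by $\frac12+\frac M{2M_*}+\varepsilon$. The choice $r=\lceil\sqrt{M_*/M}\rceil$, which lies between $2$ and $k$, bounds it by
\[
\frac{\sqrt2}r+\frac{2(r-1)M}{M_*}+\varepsilon\le(\sqrt2+2)\sqrt{\frac M{M_*}}+\varepsilon .
\]
Use whichever value of $r$ gives the smaller bound. \qed

\section{Proof of Theorem \ref{th: elimination}}
\label{App elimination}

\subsection{Preliminaries}

Take $\theta=1/(14Lk^3)$. Let $S$ be a uniformly random singleton with probability $1/2$, and a uniformly random pair otherwise. Lemma \ref{lm: easy} again gives the edge. We show that an elimination ensemble whose scores are affine in $X$ has error at least
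\begin{equation}\label{eq: goal}
\frac1{4M_*}-L\theta .
\end{equation}
This suffices. Indeed, apply Lemma \ref{lm: across} to the vector formed by the first $k_i-1$ scores of each epoch, keep the tests and the elimination rules unchanged, and condition on $W$. The error on $\cP$ is then at least
\[
\frac1{4M_*}-7L\theta=\frac1{2k(k-1)}-\frac1{2k^3}\ge\frac1{2k^2}.
\]

If $I\le k-2$, there are at most $M_*-1$ scores by \eqref{eq: count}. By Lemma \ref{lm: affine}, the error given $|S|=2$ is at least $1/(2M_*)-\theta$, which implies \eqref{eq: goal}.

Assume from now on that $I=k-1$. The first $k-2$ epochs then use $M_*-1$ scores, and the last epoch has two slots. Regard each test as an affine function of $X$. Call the tests of the first $k-2$ epochs \emph{early}, and let $f_*$ be the test of the last epoch. The early tests place two distinct labels in the two slots, and the sign of $f_*$ chooses between them.

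\subsection{Tests that Resolve a Pair}

Fix a pair $e$ and condition on $S=e$. Let $X^+$ and $X^-$ be the values of $X$ for the two possible winners, with the same $G$. They differ only in coordinate $e$, where they equal $\delta$ and $-\delta$. We say that an affine function $f$ \emph{resolves} $e$ if, with probability greater than $\theta$, exactly one of $f(X^+)$ and $f(X^-)$ is negative. Let
\[
\sigma=\delta/\theta\le\theta/(10k^2\beta).
\]

\begin{lemma}\label{lm: resolve}
If $f$ resolves $e$, then $f(x)=\alpha\,(x_e+\langle w,x\rangle+\omega)$, where
\[
\alpha\ne0,\qquad w_e=0,\qquad\|w\|\le\sigma,\qquad|\omega|\le\sigma(1+2k\beta).
\]
In particular, $f$ resolves at most one pair.
\end{lemma}

\begin{proof}
The coefficient $\alpha$ of $x_e$ is nonzero, since otherwise $f(X^+)=f(X^-)$. So $f$ has the stated form with $w_e=0$, and the event $|\langle w,X\rangle+\omega|\le\delta$ has probability greater than $\theta$. If $w\ne0$, then $\langle w,X\rangle$ is Gaussian with standard deviation $\|w\|$, and this probability is at most $\delta/\|w\|$. Hence $\|w\|\le\sigma$. The event intersects $\cG$, on which $\|X\|\le2k\beta$, so $|\omega|\le\delta+2k\beta\sigma$. Finally, since $\sigma<1$, the coefficient of $x_e$ is strictly the largest in absolute value, so $f$ determines $e$.
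\end{proof}

Suppose that some pair $e$ is resolved by none of the $L$ tests. Given $S=e$, the predictions at $X^+$ and $X^-$ coincide with probability at least $1-L\theta$, and then one of them is wrong. Since $\Prob(S=e)=1/(2M_*)$, the error is at least $(1-L\theta)/(4M_*)$, which implies \eqref{eq: goal}.

\subsection{The Last Epoch}

It remains to treat the case in which every pair is resolved by some test. Choose a unit vector $v\in\R^{M_*}$ orthogonal to the linear parts of the $M_*-1$ scores of the first $k-2$ epochs. Then $v$ is orthogonal to the linear part of every early test. If an early test resolves $e$, Lemma \ref{lm: resolve} gives $v_e+\langle w,v\rangle=0$, and hence $|v_e|\le\sigma$.

Some pair $e_*$ has $|v_{e_*}|\ge M_*^{-1/2}>\sigma$, so it must be resolved by $f_*$. Since $f_*$ resolves no other pair, $|v_e|\le\sigma$ for all $e\ne e_*$. Choose the sign of $v$ so that $v_{e_*}>0$. Then $1-v_{e_*}\le1-v_{e_*}^2\le M_*\sigma^2$, and $v$ is within
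\[
\sigma\sqrt{M_*}+M_*\sigma^2\le2k\sigma
\]
of the unit vector of coordinate $e_*$.

Now condition on $S=\{a\}$ for a label $a\notin e_*$. By \eqref{eq: X}, $X$ is $G$ plus a constant vector, and $X_{e_*}=G_{e_*}$. Write $f_*$ as in Lemma \ref{lm: resolve}. On $\cG$,
\begin{align*}
\left|\frac{f_*(X)}\alpha-\langle v,G\rangle\right|
&\le|G_{e_*}-\langle v,G\rangle|+\|w\|\,\|X\|+|\omega|\\
&\le2k^2\beta\sigma+2k\beta\sigma+\sigma(1+2k\beta)\le\theta .
\end{align*}
Since $\langle v,G\rangle$ is standard Gaussian, $f_*(X)$ has the sign of $\alpha\langle v,G\rangle$ except with probability $2\theta$.

The early tests depend only on the component of $G$ orthogonal to $v$, which is independent of $\langle v,G\rangle$. If the last epoch used the sign of $\alpha\langle v,G\rangle$, it would therefore toss a fair coin between two distinct labels, and would err with probability at least $1/2$. The actual conditional error is thus at least $1/2-2\theta$.

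The event that $S=\{a\}$ for some $a\notin e_*$ has probability $(k-2)/(2k)\ge1/6$. The error is at least $1/12-\theta$, and \eqref{eq: goal} follows because $M_*\ge3$. \qed

\begin{thebibliography}{99}

\bibitem{ASS} Allwein, E., R. Schapire, and Y. Singer (2000): ``Reducing Multiclass to Binary: A Unifying Approach for Margin Classifiers,'' \emph{Journal of Machine Learning Research}, 1, 113--141.

\bibitem{AGHM} Alon, N., A. Gonen, E. Hazan, and S. Moran (2021): ``Boosting Simple Learners,'' \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing}, 481--489.

\bibitem{BDMM} Brukhim, N., A. Daniely, Y. Mansour, and S. Moran (2023): ``Multiclass Boosting: Simple and Intuitive Weak Learning Criteria,'' arXiv:2307.00642.

\bibitem{BHMMS} Brukhim, N., E. Hazan, S. Moran, I. Mukherjee, and R. Schapire (2021): ``Multiclass Boosting and the Cost of Weak Learning,'' \emph{Advances in Neural Information Processing Systems}, 34.

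\bibitem{CL} Cho, I.-K., and J. Libgober (2021): ``Iterative Weak Learnability and Multi-Class AdaBoost,'' arXiv:2101.10542.

\bibitem{DSS} Daniely, A., S. Sabato, and S. Shalev-Shwartz (2012): ``Multiclass Learning Approaches: A Theoretical Comparison with Implications,'' \emph{Advances in Neural Information Processing Systems}, 25.

\bibitem{Erdos} Erd\H os, P. (1945): ``On a Lemma of Littlewood and Offord,'' \emph{Bulletin of the American Mathematical Society}, 51, 898--902.

\bibitem{HT} Hastie, T., and R. Tibshirani (1998): ``Classification by Pairwise Coupling,'' \emph{Annals of Statistics}, 26, 451--471.

\bibitem{KP} Kenyon, C., and H. Paugam-Moisy (1998): ``Multilayer Neural Networks and Polyhedral Dichotomies,'' \emph{Annals of Mathematics and Artificial Intelligence}, 24, 115--128.

\bibitem{MS} Mukherjee, I., and R. Schapire (2013): ``A Theory of Multiclass Boosting,'' \emph{Journal of Machine Learning Research}, 14, 437--497.

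\bibitem{Peres} Peres, Y. (2004): ``Noise Stability of Weighted Majority,'' arXiv:math/0412377.

\bibitem{SF} Schapire, R., and Y. Freund (2012): \emph{Boosting: Foundations and Algorithms}. MIT Press.

\bibitem{ZZRH} Zhu, J., H. Zou, S. Rosset, and T. Hastie (2009): ``Multi-class AdaBoost,'' \emph{Statistics and Its Interface}, 2, 349--360.

\end{thebibliography}

\end{document}
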